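\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cY}{\mathcal Y}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\inte}{\operatorname{int}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title[Generically exact convex Koopman MPC]{Kernel EDMD for generically exact convex Koopman MPC with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Stability guarantees for model predictive control (MPC) with kernel EDMD surrogates rest on global minimizers of a nonconvex problem. We show that a finite, non-invariant dictionary can make this problem convex without changing its solution. We consider smooth, cost-controllable, control-affine systems with box constraints, and state constraints may be active. For almost every small constraint tightening and cross weighting of the cost, a sufficiently fine convex lift is exact for all horizons, all sufficiently accurate surrogates, and all stabilizable initial states outside a set of arbitrarily small measure. Under an inward-pointing condition, a controller that solves only such convex programs is exponentially stabilizing and nearly optimal on a whole level set.
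\end{abstract}

\maketitle

\section{Introduction}

\noindent The Koopman operator represents a nonlinear system by linear dynamics on a space of observables. Its appeal for model predictive control (MPC) is the prospect of convexity: extended dynamic mode decomposition (EDMD) fits a linear predictor on a finite dictionary, and the MPC problem becomes a quadratic program~\cite{KM18}. This program reproduces nonlinear MPC if the dictionary yields an exact linear embedding~\cite{PSQZ26}, which is a severe restriction~\cite{HW26}. Kernel EDMD (kEDMD) removes invariance assumptions from the error analysis~\cite{KPSSW25,BPSW24}. On this basis, Bold, Schaller, Schimperna, and Worthmann~\cite{BSSW25} derived practical stability of kEDMD-MPC, and asymptotic stability followed in~\cite{SWSBM26}. Both works predict with a nonlinear surrogate and use global minimizers of a nonconvex problem. This leaves the question whether invariance can be dropped while convexity is kept.

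Convex relaxations of optimal control are well studied. Occupation measures~\cite{LHPT08}, Bellman inequalities~\cite{WOB15}, and kernel sums of squares~\cite{BCRB21} give lower bounds, and the known general results concern their convergence as the test space grows~\cite{KHJ17}. For dense polynomial optimization, Nie~\cite{Nie14} proved finite convergence under the classical optimality conditions. Optimal control has a sparse chain structure instead. There, tightness is equivalent to a decomposition of the objective into certified nonnegative block terms~\cite{NQTZ24}, and such a decomposition need not exist.

Our contribution is an \emph{exact} convex reformulation for smooth, cost-controllable, control-affine systems with box constraints. It has linear lifted dynamics and explicit convex constraints built from one-step transitions. We prove three results.
\begin{itemize}
\item If the minimizer for the plant is unique and nondegenerate, a fine enough lift returns exactly the global minimizer for every accurate enough surrogate (Theorem~\ref{thm:exact}). State constraints may be active.
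\item For every such plant and almost every tightening and cross weighting, one dictionary does so for all horizons and all stabilizable initial states outside a set of arbitrarily small measure (Theorem~\ref{thm:generic}). The dictionary need not grow when the data improve. For a constant input matrix and a drift with invertible Jacobian, the tightening alone suffices.
\item Under an inward-pointing condition, and for a long horizon and a fine enough design and lift, the resulting controller satisfies the constraints and is exponentially stabilizing and nearly optimal on a whole level set (Theorem~\ref{thm:stab}).
\end{itemize}
The reason is that the dictionary need not represent the dynamics, nor the possibly discontinuous value function. It only has to contain a certificate that touches the value function along one trajectory. Certificates of this kind go back to Krotov~\cite{Kro96}; see~\cite{Ber07} for smooth subsolutions in weak KAM theory. The genericity argument follows~\cite{SR79}. Our thresholds are not explicit, and the size of the program is exponential in the state and input dimensions, though linear in the horizon.
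\\

\noindent\textbf{Notation}. We write $\|\cdot\|$ for the Euclidean norm and $H[a]=a^\top Ha$. For a vector-valued map $\Phi$ and a symmetric matrix $\Sigma$, let $D^2\Phi[\Sigma]=\sum_{i,j}\Sigma_{ij}\partial_i\partial_j\Phi$. The set $\overline\N=\N\cup\{\infty\}$ is the one-point compactification of $\N$. Positive constants $c,C$ may change from line to line.

\section{Kernel EDMD and Control}

\noindent Let $\X\subset\R^n$ and $\U\subset\R^m$ be compact boxes with the origin in their interiors. Put $Z=\X\times\U$ and $z=(x,u)$. The plant is
\begin{equation}\label{eq:plant}
x^+=F(x,u)=g_0(x)+G(x)u,\qquad g_0(0)=0,
\end{equation}
where $g_0$ and the columns $g_1,\dots,g_m$ of $G$ are $C^\infty$ on $\R^n$. Fix a bounded open box $\Omega\supset\X\cup F(Z)$.
\\

\noindent\textbf{Recap of kernel interpolation}. Let $\mathsf k$ be the Wendland kernel of smoothness degree $s\ge3$. Its native space $\mathbb H$ is $H^{s+(n+1)/2}(\R^n)$ with an equivalent norm. Thus $\mathbb H$ contains $C_c^\infty(\R^n)$ and embeds into $C^3_b(\R^n)$. For a finite set $\cY\subset\Omega$, let $P_\cY$ be the orthogonal projection onto $\operatorname{span}\{\mathsf k(\cdot,y):y\in\cY\}$, which interpolates on $\cY$. If the fill distance $h=\sup_{x\in\Omega}\operatorname{dist}(x,\cY)$ is small, then~\cite[Theorem~11.17]{Wen04} gives
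\begin{equation}\label{eq:interp}
\|\varphi-P_\cY\varphi\|_{C^3(\Omega)}\le Ch^{s-5/2}\|\varphi\|_{\mathbb H}\qquad\forall\,\varphi\in\mathbb H.
\end{equation}

\noindent\textbf{Surrogate}. We use only the following property of the learned model.

\begin{definition}
An \emph{$\varepsilon$-surrogate} is a control-affine $C^3$ map $f$ with $f(0,0)=0$ and $\|f-F\|_{C^3(\Omega\times\U)}\le\varepsilon$.
\end{definition}

Noise-free data as in~\cite{BSSW25} with cluster radius zero determine $g_0,\dots,g_m$ on a grid $\mathcal X\ni0$. Applying kEDMD to the coordinate observables, evaluated directly at these values, gives the interpolants of the $g_j$. By~\eqref{eq:interp} they form an $\varepsilon$-surrogate with $\varepsilon=O(h_{\mathcal X}^{s-5/2})$. Throughout, $\varepsilon$ is so small that $f(Z)$ lies in a fixed compact subset of $\Omega$.
\\

\noindent\textbf{Dictionary}. Take centers $\cY=\{y_1,\dots,y_d\}\subset\Omega$ with fill distance $h$ and kernel matrix $K_\cY$. They may be much coarser than $\mathcal X$. Define
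\[
\Psi(x)=\big(x,\ K_\cY^{-1/2}(\mathsf k(x,y_j))_{j=1}^d\big)\in\R^{n+d}.
\]
The last $d$ entries are orthonormal in $\mathbb H$. Hence the derivatives of $\Psi$ up to order three are bounded independently of $\cY$, and the coefficient vector of $P_\cY\varphi$ has norm at most $\|\varphi\|_{\mathbb H}$.

\section{Convex MPC via kernel EDMD}

\noindent Let $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. As in~\cite{BSSW25}, the constraints are tightened along the prediction. We also allow small cross weights.

\begin{definition}
A \emph{design} consists of boxes $Z_k=\X_k\times\U_k$ and matrices $T_k\in\R^{n\times m}$, $k\in\N_0$. Here $\X_0=\X$, every other facet of $Z_k$ arises by moving the corresponding facet of $Z$ inwards by an amount in $[0,\bar\beta]$, and $\|T_k\|\le\bar\beta$. The stage costs are $\ell_k(z)=\ell(z)+2x^\top T_ku$.
\end{definition}

We fix any $\bar\beta>0$ so small that all $Z_k$ contain a fixed ball about the origin and $D^2\ell_k\succeq2\gamma I$ for some $\gamma>0$. ``Almost every design'' refers to independent, uniformly distributed tightenings and weights. For $k\le N\le\infty$, the optimal control problem is
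\begin{equation}\label{OCP}\tag{OCP}
V^f_{k,N}(x)=\inf\Big\{\sum\nolimits_{j=k}^{N-1}\ell_j(z_j):\ x_k=x,\ z_j\in Z_j,\ x_{j+1}=f(z_j)\Big\},
\end{equation}
with $V^f_{N,N}=0$. By compactness and Fatou's lemma, this value is lower semicontinuous and is attained when finite. We write $V_N$ for $V^F_{0,N}$ in the \emph{nominal} design, which has no tightening and no cross weights.

\begin{assumption}[Cost controllability]\label{a:cc}
There is $B>0$ with $V_\infty(x)\le B\|x\|^2$ near the origin.
\end{assumption}

This assumption is in force from now on. We lift one transition by
\[
\Phi_k(z)=\big(\ell_k(z),\ z,\ \Psi(x),\ \Psi(f(z))\big)
\]
and denote the blocks of a vector of this size by $v=(v^\ell,v^z,v^-,v^+)$. There is $L$, independent of $k$, the design, $f$, and $\cY$, such that $\|(D^2\Phi_k(z)-D^2\Phi_k(z'))[aa^\top]\|\le L\|z-z'\|\|a\|^2$ on $Z$.

Partition $Z_k$ into finitely many boxes, called cells, of diameter at most $\varrho$. For a cell $E=\prod_j[l_j,l_j']$ with center $z_E$, let $\cC_k(E)$ be the set of all vectors
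\begin{equation}\label{eq:cell}
\begin{gathered}
v=\Phi_k(y)+\tfrac12D^2\Phi_k(z_E)[\Sigma]+e,\\
y\in E,\qquad \Sigma\succeq0,\qquad\Sigma_{jj}\le(y_j-l_j)(l'_j-y_j),\qquad\|e\|\le L\varrho\tr\Sigma .
\end{gathered}
\end{equation}
One may think of $y$ and $\Sigma$ as the mean and covariance of a distribution on $E$. The last condition is a convexification in the spirit of~\cite{ADFN98}.

\begin{lemma}
The set $\cC_k(E)$ is compact and convex, and it contains $\Phi_k(E)$.
\end{lemma}
\begin{proof}
Compactness is clear, and $\Sigma=0$ gives the inclusion. Use the variables $(v,y,Y)$ with $Y=\Sigma+yy^\top$. Then $\Sigma\succeq0$ is a linear matrix inequality, and the bounds on $\Sigma_{jj}$ are linear. The last condition states that, for all unit vectors $a$,
\[
a^\top\big(v-\Phi_k(y)-\tfrac12D^2\Phi_k(z_E)[Y-yy^\top]\big)-L\varrho(\tr Y-\|y\|^2)\le0 .
\]
The left side is affine in $(v,Y)$. Its Hessian in $y$ is $a^\top(D^2\Phi_k(z_E)-D^2\Phi_k(y))+2L\varrho I\succeq0$.
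\end{proof}

Let $\cC_k$ be the convex hull of the union of the sets $\cC_k(E)$. It has a finite convex description with one weight and one scaled copy of~\eqref{eq:cell} per cell~\cite{CS99}. It does not depend on the measured state or on the horizon. For finite $N$, the lifted problem is
\begin{equation}\label{COCP}\tag{COCP}
\cV_{k,N}(x)=\min\Big\{\sum\nolimits_{j=k}^{N-1}v_j^\ell:\ v_k^-=\Psi(x),\ v_{j+1}^-=v_j^+,\ v_j\in\cC_j\Big\}.
\end{equation}
Cost and dynamics are linear, and the constraints are convex. Every feasible trajectory lifts to a feasible point, so $\cV_{k,N}\le V^f_{k,N}$.

\begin{definition}
The lift is \emph{exact} at $(\hat x,N)$ if~\eqref{OCP} with $k=0$ and $x=\hat x$ has a unique minimizer $(z_j)$, and $(\Phi_j(z_j))_{j<N}$ is the unique solution of~\eqref{COCP}.
\end{definition}

\begin{algorithm}[htb]
\caption{Convex kEDMD-MPC}\label{alg}
\raggedright
{\it Input:} Horizon $N\ge2$, design, surrogate $f$, dictionary $\Psi$, cell size $\varrho$.\\[1mm]
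\textit{(1)} Measure the state $\hat x$ and solve~\eqref{COCP} with $k=0$.\\[1mm]
\textit{(2)} If $v_j\in\Phi_j(Z_j)$ for all $j$, let $\mu(\hat x)$ be the input part of $v_0^z$.\\[1mm]
\textit{(3)} Otherwise, let $\mu(\hat x)$ minimize $\ell_0(\hat x,u)+\cV_{1,N}(f(\hat x,u))$ over those $u$ in a fixed finite $\varrho$-dense subset of $\U_0$ for which $f(\hat x,u)\in\X_1$.\\[1mm]
\textit{(4)} Apply $\mu(\hat x)$ to the plant and return to Step~(1).
\end{algorithm}

If the test in Step~(2) of Algorithm~\ref{alg} succeeds, it certifies a global minimizer of~\eqref{OCP}. Step~(3) is a safeguard consisting of finitely many convex programs. It is never reached where the lift is exact.

\section{Exactness of convex kEDMD-MPC}

\noindent Consider functions $W_k=a_k^\top\Psi+\text{const}$ with $a_N=0$. Their Bellman residuals satisfy
\begin{equation}\label{eq:res}
r_k:=\ell_k+W_{k+1}\circ f-W_k=\alpha_k^\top\Phi_k+\text{const},\qquad\alpha_k=(1,0,-a_k,a_{k+1}).
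\end{equation}
For every feasible point of~\eqref{COCP}, telescoping gives
\begin{equation}\label{eq:tele}
\sum\nolimits_{k<N}v_k^\ell=a_0^\top\Psi(\hat x)+\sum\nolimits_{k<N}\alpha_k^\top v_k .
\end{equation}
Since $\Phi_k$ is injective, the lift is therefore exact if there is a feasible trajectory $(z_k)$ from $\hat x$ such that
\begin{equation}\label{eq:cert}
\Phi_k(z_k)\text{ is the unique minimizer of }\alpha_k^\top v\text{ on }\cC_k\text{ for every }k<N.
\end{equation}

We construct such $W_k$ in three steps. Lemma~\ref{lem:tail} shows that linear functions suffice near the origin, which makes the dictionary independent of the horizon. Lemma~\ref{lem:cell} reduces~\eqref{eq:cert} to a property of the residuals. Proposition~\ref{prop:cert} provides smooth functions with this property.

\begin{lemma}[Behavior near the origin]\label{lem:tail}
There are open balls $\cB_0\subset\cB_1$ about the origin and constants $\varepsilon_0,C>0$, $\sigma\in(0,1)$ such that the following holds for all designs, all $\varepsilon_0$-surrogates $f$, and all $k<N\le\infty$.
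\begin{enumerate}
\item[(i)] $\|V^f_{k,N}\|_{C^3(\cB_1)}\le C$, and $V^f_{k,N}$ vanishes at the origin together with its gradient.
\item[(ii)] For $x\in\cB_0$, the optimal trajectory is unique, and $z_j\in\inte Z_j$, $x_j\in\cB_1$, $\|z_j\|\le C\sigma^{j-k}\|x\|$. With the costates $p_j=\nabla V^f_{j,N}(x_j)$, the function
\[
z=(y,u)\mapsto\ell_j(z)+p_{j+1}^\top f(z)-p_j^\top y
\]
is stationary at $z_j$, and its Hessian is at least $\gamma I$ on $Z$.
\item[(iii)] Suppose that $f_i\to F$ in $C^3$, that $N_i\to N$ in $\overline\N$, and that the cross weights converge stagewise. Then $V^{f_i}_{k,N_i}\to V^F_{k,N}$ in $C^2(\cB_1)$. If the initial states converge to a point of $\cB_0$, the optimal trajectories and costates converge stagewise.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide a nominal optimal trajectory from $t\xi$ by $t$ and let $t\to0$. By Assumption~\ref{a:cc}, a subsequence converges stagewise to a square-summable trajectory of the linearization that starts at $\xi$. So the linearization is stabilizable. Choose $K$ such that $Dg_0(0)+G(0)K$ is a contraction in some norm, and substitute $u_j=Kx_j+w_j$.

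For small $\varepsilon_0$ and $(x,w)$ in a small ball of $\R^n\times\ell^2$, the state sequence is the fixed point of a uniform contraction on a ball of $\ell^2$. Hence the cost $J(x,w)$ is $C^3$, with radius and bounds independent of $k$, $N$, $f$, and the design. On this ball no constraint is active.

At the origin, $J$ and its gradient vanish. Its Hessian there is twice the cost of the linearized trajectory, hence at least $c\|\delta w\|^2$. Thus $J(x,\cdot)$ is uniformly strongly convex on a smaller ball. Every feasible trajectory with cost at most $J(x,0)\le C\|x\|^2$ has $\|w\|\le C\|x\|$. For small $x$, the global minimizer $w(x)$ is therefore unique and interior. By the implicit function theorem, it is $C^2$ with uniform bounds. The identity $\nabla V^f_{k,N}(x)=\nabla_xJ(x,w(x))$ gives (i).

Starting from a smaller ball, the trajectory stays in the region just considered. There,
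\[
V^f_{j+1,N}(x_{j+1})\le V^f_{j,N}(x_j)-\gamma\|z_j\|^2\le(1-c)V^f_{j,N}(x_j),
\]
which gives the decay. The function $\ell_j+V^f_{j+1,N}\circ f-V^f_{j,N}$ has an interior local minimum at $z_j$, which gives stationarity. Since $\|p_{j+1}\|\le C\|x\|$, the Hessian bound holds for small $\cB_0$. This proves (ii).

For (iii), truncating the horizon after $j$ steps changes the value by at most $C\sigma^{2j}$, and for a fixed finite horizon $J$ converges uniformly. So the values converge pointwise, and in $C^2$ by (i) and the Arzel\`a--Ascoli theorem. By Fatou's lemma, stagewise limits of optimal trajectories are optimal. Uniqueness finishes the proof.
\end{proof}

Call a coordinate \emph{active} at $z^\circ\in Z_k$ if it attains one of its bounds. A function $r\in C^2(Z_k)$ has a \emph{nondegenerate minimum} at $z^\circ$ if $z^\circ$ is its only minimizer, $\partial_jr(z^\circ)\ne0$ for all active $j$, and $D^2r(z^\circ)$ is positive definite on the inactive coordinates.

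\begin{lemma}[From residuals to the convex set]\label{lem:cell}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $r=\alpha^\top\Phi_k$ is stationary at $z^\circ\in Z_k$, that $D^2r\succeq\gamma I$ on $Z_k$, and that $2\|\alpha\|L\varrho<\gamma$. Then $\Phi_k(z^\circ)$ is the unique minimizer of $\alpha^\top v$ on $\cC_k$.
\item[(ii)] Let $r$ have a nondegenerate minimum at $z^\circ$. Consider a sequence of lifts with $\varrho_i\to0$ and functions $r^i=(\alpha^i)^\top\Phi^i_k+\text{\rm const}\to r$ in $C^2(Z_k)$, with bounded $\alpha^i$. Let $z^i\to z^\circ$ have the same active coordinates as $z^\circ$, and let $\partial_jr^i(z^i)=0$ for inactive $j$. Then, for large $i$, $\Phi^i_k(z^i)$ is the unique minimizer of $(\alpha^i)^\top v$ on $\cC^i_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to consider $v$ of the form~\eqref{eq:cell}. In (i), $\alpha^\top v\ge r(y)+(\gamma/2-\|\alpha\|L\varrho)\tr\Sigma$, and the claim follows.

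In (ii), let $\Pi$ be the projection onto the active coordinates, and let $d(y)=\sum_{j\text{ active}}|y_j-z^\circ_j|$. By Finsler's lemma and continuity, there are $\kappa,\Lambda,\rho>0$ such that, for large $i$ and all $y\in Z_k$ with $\|y-z^\circ\|\le2\rho$,
\[
D^2r^i(y)+\Lambda\Pi\succeq\kappa I,\qquad\nabla r^i(z^i)^\top(y-z^i)\ge\kappa d(y),\qquad\Lambda d(y)\le\kappa .
\]
For these $y$, Taylor's formula yields
\begin{equation}\label{eq:growth}
r^i(y)-r^i(z^i)\ge\tfrac\kappa2\big(d(y)+\|y-z^i\|^2\big).
\end{equation}
For active $j$, the constraints in~\eqref{eq:cell} imply $\Sigma_{jj}\le\varrho_i|y_j-z_j^\circ|$. So, if $\|y-z^\circ\|\le\rho$ and $\varrho_i\le\rho$,
\[
(\alpha^i)^\top\big(v-\Phi_k^i(z^i)\big)\ge\tfrac{\kappa-\Lambda\varrho_i}2d(y)+\tfrac\kappa2\|y-z^i\|^2+\big(\tfrac\kappa2-\|\alpha^i\|L\varrho_i\big)\tr\Sigma .
\]
For large $i$, this is positive unless $y=z^i$ and $\Sigma=0$. If $\|y-z^\circ\|>\rho$, then $r^i(y)-r^i(z^i)\ge c$ for large $i$, while the terms involving $\Sigma$ and $e$ are $O(\varrho_i^2)$.
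\end{proof}

Next, we state the condition for exactness. It concerns only the plant and the design. Call a finite $M\in[1,N]$ a \emph{cut} of a trajectory if $M=N$ or $x_M\in\cB_0$. The associated \emph{reduced problem} is the finite-dimensional program
\begin{equation}\label{eq:red}
\min_{u_0,\dots,u_{M-1}}\ \sum\nolimits_{k<M}\ell_k(z_k)+V^F_{M,N}(x_M)\quad\text{s.t.}\quad z_k\in Z_k,\ k<M,
\end{equation}
where the states are eliminated by~\eqref{eq:plant}. By Lemma~\ref{lem:tail}, its data are $C^3$ near the trajectory.

\begin{definition}\label{def:reg}
Let $N\in\overline\N$. A state $\hat x\in\inte\X$ with $V^F_{0,N}(\hat x)<\infty$ is \emph{$N$-regular} if its optimal trajectory for $F$ is unique and, for some cut, is a nondegenerate solution of~\eqref{eq:red}. This means that the active constraint gradients are linearly independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on their common kernel.
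\end{definition}

Let $(z_k^\star)$ be such a trajectory, with cut $M$. For $k\ge M$, the costates $p_k$ are those of Lemma~\ref{lem:tail}, with $p_N=0$ if $N$ is finite. For $k<M$, they are given by the adjoint equation of~\eqref{eq:red}, including the multipliers of the state constraints. Then the gradient of $\ell_k+p_{k+1}^\top F-p_k^\top x$ at $z_k^\star$ vanishes in the inactive coordinates and points strictly inwards in the active ones.

\begin{proposition}[Smooth certificate]\label{prop:cert}
Let $\hat x$ be $N$-regular. There are a finite $M'$ with $M\le M'\le N$, functions $W_0,\dots,W_{M'-1}\in C_c^\infty(\R^n)$, and an affine function $W_{M'}$ with the following properties. We have $\nabla W_k(x_k^\star)=p_k$ for $k\le M'$, and $\ell_k+W_{k+1}\circ F-W_k$ has a nondegenerate minimum on $Z_k$ at $z_k^\star$ for $k<M'$.
\end{proposition}
\begin{proof}
\emph{Step 1: local quadratic certificates.} Put
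\[
H_k=D^2(\ell_k+p_{k+1}^\top F)(z_k^\star),\qquad F_k'=DF(z_k^\star),
\]
and $\Theta_k=D^2V^F_{k,N}(x_k^\star)$ for $k\ge M$. Let $\Pi_k$ be the projection onto the active coordinates of $z_k^\star$. We seek symmetric matrices $P_k$ such that
\begin{equation}\label{eq:Ek}
\mathcal E_k:=H_k+F_k'^\top P_{k+1}F_k'-\operatorname{diag}(P_k,0)\succ0\quad\text{on }\ker\Pi_k .
\end{equation}

Along linearized trajectories with $\delta x_0=0$, the Hessian of the Lagrangian of~\eqref{eq:red} is $\sum_{k<M}H_k[\delta z_k]+\Theta_M[\delta x_M]$. By regularity and Finsler's lemma, there are a large $\Lambda$ and small $\kappa,\theta_M>0$ such that
\[
\sum\nolimits_{k<M}(H_k+\Lambda\Pi_k-\kappa I)[\delta z_k]+(1-\theta_M)\Theta_M[\delta x_M]
\]
is positive definite in $(\delta u_0,\dots,\delta u_{M-1})$. Set $P_M=(1-\theta_M)\Theta_M$, and for $k<M$ define
\[
P_k[\xi]=\min_\omega\ (H_k+\Lambda\Pi_k-\kappa I)[(\xi,\omega)]+P_{k+1}[F_k'(\xi,\omega)].
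\]
Each minimization is strictly convex, as one sees from variations that vanish before stage $k$ and are optimal after it. Then $\mathcal E_k\succeq\kappa I-\Lambda\Pi_k$, so~\eqref{eq:Ek} holds for $k<M$.

For $k\ge M$, set $P_k=(1-\theta_k)\Theta_k$ with $\theta_{k+1}=\min\{1,(1+c)\theta_k\}$. The matrix
\[
\mathcal E_k^0=H_k+F_k'^\top\Theta_{k+1}F_k'-\operatorname{diag}(\Theta_k,0)
\]
is the Hessian of the exact Bellman residual at an interior minimum, so $\mathcal E_k^0\succeq0$. By Lemma~\ref{lem:tail},
\[
\mathcal E_k=(1-\theta_k)\mathcal E_k^0+\theta_kH_k-(\theta_{k+1}-\theta_k)F_k'^\top\Theta_{k+1}F_k'\succeq\theta_k(\gamma-cC)I .
\]
This is positive definite for small $c$. Moreover, there is a finite $M_1$ with $M\le M_1\le N$ such that $P_k=0$ for all $k\ge M_1$.

Let $t_k$ be the cost of $z^\star$ from stage $k$ on, and define
\[
q_k(x)=t_k+p_k^\top(x-x_k^\star)+\tfrac12P_k[x-x_k^\star].
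\]
The residual of the $q_k$ vanishes at $z_k^\star$ and has Hessian $\mathcal E_k$ there. As in~\eqref{eq:growth}, there are $\gamma_1,\rho>0$ with
\begin{equation}\label{eq:q}
\ell_k(z)+q_{k+1}(F(z))-q_k(x)\ge\gamma_1\|z-z_k^\star\|^2
\end{equation}
for $z\in Z_k$ with $\|z-z_k^\star\|\le\rho$. For $k\ge M_1$, Lemma~\ref{lem:tail}(ii) gives~\eqref{eq:q} on all of $Z_k$.

\emph{Step 2: a global continuous certificate.} For a large integer $\nu$, put $M'=\min\{\nu,N\}$ and $\ell_k^\nu(z)=\ell_k(z)-\nu^{-2}\|z-z_k^\star\|^2$. Define $b_{M'}=q_{M'}$ and
\begin{equation}\label{eq:b}
b_k(x)=\min_{(y,u)\in Z_k}\ \nu\|x-y\|+\ell_k^\nu(y,u)+b_{k+1}(F(y,u)).
\end{equation}
These functions are continuous, and
\begin{equation}\label{eq:bsub}
b_k(x)\le\ell_k^\nu(z)+b_{k+1}(F(z))\qquad\forall\,z\in Z_k .
\end{equation}
In particular, $b_k(x_k^\star)\le t_k$. We claim that equality holds for large $\nu$.

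The number $b_0(\hat x)$ is the least cost of a chain $z_k=(y_k,u_k)\in Z_k$, $k<M'$, whose jumps $\|\hat x-y_0\|$ and $\|F(z_{k-1})-y_k\|$ are penalized with weight $\nu$. Take a minimizing chain for each $\nu$. Its cost is at most $t_0$. The subtracted terms sum to $O(1/\nu)$, and $q_{M'}\to0$ uniformly on $\Omega$. So the jumps tend to zero, and every stagewise limit is a feasible trajectory of cost at most $t_0$. By uniqueness, this limit is $z^\star$.

For large $\nu$, the chain thus satisfies $\|z_k-z_k^\star\|\le\rho$ for $k<M_1$, and~\eqref{eq:q} applies at all its stages. Let also $\nu^{-2}\le\gamma_1$, and let $\nu$ exceed the Lipschitz constants of all $q_k$ on $\Omega$, which are uniformly bounded. Summing~\eqref{eq:q} gives $b_0(\hat x)\ge q_0(\hat x)=t_0$. Now~\eqref{eq:bsub} along $z^\star$ yields $b_k(x_k^\star)=t_k$ for all $k\le M'$. Fix such a $\nu$.

\emph{Step 3: gluing.} Let $\delta=\nu^{-2}\rho^2/4$ and
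\[
w_k=\operatorname{median}\{q_k,\ b_k-\delta,\ b_k+\delta\}.
\]
Then $w_k$ is continuous, $w_k=q_k$ near $x_k^\star$, and $w_{M'}=q_{M'}$. The median is monotone and commutes with the addition of a constant. For $\|z-z_k^\star\|\le\rho$, inequalities~\eqref{eq:q} and~\eqref{eq:bsub} therefore give $w_k(x)\le\ell_k^\nu(z)+w_{k+1}(F(z))$. For the other $z\in Z_k$, the same holds up to $2\delta$, because $|w_k-b_k|\le\delta$. In both cases,
\[
\ell_k(z)+w_{k+1}(F(z))-w_k(x)\ge\tfrac12\nu^{-2}\|z-z_k^\star\|^2 .
\]

Finally, let $W_{M'}=q_{M'}$. For $k<M'$ and $\eta>0$, a cutoff and mollification give $W_k\in C_c^\infty(\R^n)$ with $W_k=q_k$ near $x_k^\star$ and $|W_k-w_k|\le\eta\|x-x_k^\star\|^2$ on $\Omega$. This changes the residual by at most $C\eta\|z-z_k^\star\|^2$, and not at all near $z_k^\star$. A small $\eta$ completes the proof.
\end{proof}

\begin{theorem}[Exact convexification]\label{thm:exact}
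Let Assumption~\ref{a:cc} hold, and fix a design. Let $\mathcal S\subset\X$ and $\mathcal N\subset\overline\N$ be compact. Suppose that every state in $\mathcal S\setminus\cB_0$ is $N$-regular for every $N\in\mathcal N$. Then there are $\varepsilon_0,h_0,\varrho_0>0$ such that the lift is exact at all $\hat x\in\mathcal S$ and all finite $N\in\mathcal N$, for every $\varepsilon_0$-surrogate, every dictionary with $h\le h_0$, and every cell size $\varrho\le\varrho_0$.

On $\cB_0$, exactness holds for all horizons and all dictionaries, with $\varepsilon_0$ and $\varrho_0$ independent of the design.
\end{theorem}
\begin{proof}
For $\hat x\in\cB_0$, take $W_k(x)=p_k^\top x$. Lemmas~\ref{lem:tail}(ii) and~\ref{lem:cell}(i) give~\eqref{eq:cert}.

Suppose that the first assertion fails. Then there are non-exact instances with $\varepsilon_i,h_i,\varrho_i\to0$, $\hat x_i\to\hat x\in\mathcal S$, and $N_i\to N\in\mathcal N$. Since $\cB_0$ is open, $\hat x\notin\cB_0$, so $\hat x$ is $N$-regular. Take $M$, $M'$, and $W_k$ from Proposition~\ref{prop:cert}.

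By Lemma~\ref{lem:tail}(iii), the data of the reduced problem for $(f_i,\hat x_i,N_i)$ converge in $C^2$ to those of~\eqref{eq:red}. The Karush--Kuhn--Tucker (KKT) system of~\eqref{eq:red} with fixed active set has a nonsingular Jacobian. For large $i$, the perturbed system therefore has a solution, and these solutions converge to the unperturbed one. They are feasible and have the same active set. Continue them after stage $M$ by the optimal trajectory of Lemma~\ref{lem:tail}. We obtain feasible trajectories $z^i$ of $f_i$ and costates $p^i$ with $z_k^i\to z_k^\star$ and $p_k^i\to p_k$ for each $k$.

For $k<M'$, let $W_k^i$ be $P_{\cY_i}W_k$ plus the linear function that makes $\nabla W_k^i(x_k^i)=p_k^i$. For $k\ge M'$, let $W_k^i(x)=(p_k^i)^\top x$. These functions lie in the span of the dictionary, with uniformly bounded coefficients. By~\eqref{eq:interp}, $W_k^i\to W_k$ in $C^2(\Omega)$ up to constants for $k\le M'$.

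The KKT conditions say that the residual~\eqref{eq:res} is stationary at $z_k^i$ in the inactive coordinates. Lemma~\ref{lem:cell}(ii) thus gives~\eqref{eq:cert} for the finitely many $k<M'$ and large $i$. For $k\ge M'$, condition~\eqref{eq:cert} follows uniformly in $k$ from Lemmas~\ref{lem:tail}(ii) and~\ref{lem:cell}(i). So the lift is exact for large $i$, a contradiction.
\end{proof}

It remains to show that regularity is the typical case. The tightening, which model errors call for anyway, resolves the degeneracies caused by state constraints.

\begin{proposition}[Generic regularity]\label{prop:gen}
Consider the property that $\hat x$ is $N$-regular for every $N\in\overline\N$ with $V^F_{0,N}(\hat x)<\infty$.
\begin{enumerate}
\item[(a)] For every $\hat x\in\inte\X\setminus\{0\}$, it holds for almost every design.
\item[(b)] Let $G$ be constant, let $Dg_0$ be invertible on $\X$, and let all $T_k=0$. Then it holds for almost every pair of a state $\hat x\in\X$ and a tightening.
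\end{enumerate}
\end{proposition}
\begin{proof}
All exceptional sets below are projections of Borel sets, hence measurable, so Fubini's theorem applies. There are countably many choices of $N$, $M$, and the active set $\mathcal A$ of~\eqref{eq:red}. Fix them, together with the design from stage $M$ on.

Write the constraints as $c_j(\hat x,u)\le\beta_j$, where $u=(u_0,\dots,u_{M-1})$ and the $\beta_j$ are free parameters. Let $\pi=(T_0,\dots,T_{M-1})$ in case (a) and $\pi=\hat x$ in case (b). Let $\mathcal L(\pi,u,\lambda)$ be the objective plus $\lambda^\top c_{\mathcal A}$. We work on the open set where $M$ is a cut and where, for all $k<M$, we have $x_k\ne0$ in case (a) and $\det Dg_0(x_k)\ne0$ in case (b).

\emph{Step 1: linear independence.} By Sard's theorem, almost every $\beta_{\mathcal A}$ is a regular value of the smooth map $c_{\mathcal A}(\hat x,\cdot)$. For such values the active gradients are independent, and minimizers have multipliers.

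\emph{Step 2: the map $(\pi,u)\mapsto\nabla_u\mathcal L$ is a submersion.} In case (a), a variation $\delta T_k$ changes block $k$ of $\nabla_u\mathcal L$ by $2\,\delta T_k^\top x_k$ and leaves all later blocks unchanged. Since $x_k\neq0$, this triangular map is onto.

In case (b), denote the multiplier terms at stage $k$ by $\lambda_k^x$ and $\lambda_k^u$. Then $p_0=\nabla_{\hat x}\mathcal L$, and
\begin{equation}\label{eq:pmp}
p_k=2Qx_k+\lambda_k^x+Dg_0(x_k)^\top p_{k+1},\qquad\nabla_{u_k}\mathcal L=2Ru_k+\lambda_k^u+G^\top p_{k+1}.
\end{equation}
Let $\delta u$ be orthogonal to the range of the derivative. By symmetry of second derivatives, the variation $\delta u$ with $\delta x_0=0$ and fixed $\lambda$ leaves $p_0$ and $\nabla_u\mathcal L$ unchanged to first order. If $\delta x_k=\delta p_k=0$, then~\eqref{eq:pmp} gives $\delta p_{k+1}=0$, then $\delta u_k=0$, and then $\delta x_{k+1}=0$. Hence $\delta u=0$.

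\emph{Step 3: nondegeneracy.} By Step~2, the set $\mathcal M_{\mathcal A}=\{(\pi,u,\lambda):\nabla_u\mathcal L=0\}$ is a $C^2$ manifold of dimension $\dim\pi+|\mathcal A|$. The map $(\pi,c_{\mathcal A})$ sends it to a space of the same dimension, and its critical values form a null set. At a regular point, the KKT matrix is nonsingular. Together with the second-order necessary condition, this gives the required positive definiteness.

A point with $\lambda_j=0$ belongs to $\mathcal M_{\mathcal A\setminus\{j\}}$. This manifold has one dimension less, so its image under $(\pi,c_{\mathcal A})$ is null. Thus the multipliers are positive almost surely.

Every trajectory of finite cost has a cut. In case (a), if the trajectory reaches the origin before stage $N$, take the first such stage as the cut; then $x_k\ne0$ for $k<M$. So, almost surely, every optimal trajectory is nondegenerate for some cut, and in case (b) for every cut.

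\emph{Step 4: uniqueness.} In case (a), the optimal value is concave in $T_k$, hence differentiable for almost every $T_k$. There, all optimal trajectories share the same matrix $x_ku_k^\top$. By induction they coincide as long as $x_k\ne0$. From the origin, the only optimal continuation is zero.

In case (b), two optimal trajectories have a common cut $M$. If they are distinct, they differ before stage $M$, by Lemma~\ref{lem:tail}(ii). The nondegenerate KKT points of~\eqref{eq:red} lie on countably many $C^1$ branches parametrized by $(\hat x,\beta)$. Along each branch the cost has gradient $(p_0,-\lambda)$, with $\lambda$ extended by zero. By~\eqref{eq:pmp}, the data $(\hat x,p_0,\lambda)$ determine the KKT point. So two branches through different points have different cost gradients. Two $C^1$ functions agree with different gradients only on a null set.
\end{proof}

\begin{theorem}[Generic exactness, uniformly in the horizon]\label{thm:generic}
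Let Assumption~\ref{a:cc} hold. For almost every design, the following is true for the set $\mathcal D=\{x:V^F_{0,\infty}(x)<\infty\}$ of stabilizable states. For each $\delta>0$, there are a compact neighborhood $\mathcal S\subset\mathcal D$ of the origin with $\operatorname{vol}(\mathcal D\setminus\mathcal S)<\delta$ and $\varepsilon_0,h_0,\varrho_0>0$ such that the lift is exact
\begin{itemize}
\item at every $\hat x\in\mathcal S$ and every horizon $N\in\N$,
\item for every $\varepsilon_0$-surrogate, every dictionary with $h\le h_0$, and every $\varrho\le\varrho_0$.
\end{itemize}
If $G$ is constant and $Dg_0$ is invertible on $\X$, the same holds with all $T_k=0$ for almost every tightening.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:gen} and Fubini's theorem, for almost every design almost every point of $\mathcal D$ is $N$-regular for all $N\in\overline\N$. Choose a compact set of such points that misses less than $\delta$ of the volume of $\mathcal D$. Add a closed ball about the origin inside $\cB_0$, and apply Theorem~\ref{thm:exact} with $\mathcal N=\overline\N$.
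\end{proof}

\section{Stability of convex kEDMD-MPC}

\noindent A closed-loop trajectory may visit states at which the lift is not exact. The next result therefore assumes neither regularity nor a generic design. It establishes the relaxed dynamic programming inequality of~\cite{GR08} for the nominal value function of the plant.

\begin{theorem}\label{thm:stab}
Let Assumption~\ref{a:cc} hold, and let $S=\{x:V_\infty(x)\le\bar c\}$ with $\bar c>0$. Suppose that
\begin{equation}\label{eq:inward}
\forall\,x\in S\ \ \exists\,u\in\U:\quad F(x,u)\in\inte\X .
\end{equation}
For each $\alpha\in(0,1)$, there are $\eta>0$ and $N_0\in\N$ with the following property. Let $N\ge N_0$. Let $\varepsilon$, $h$, $\varrho$, all tightenings, and all $\|T_k\|$ be at most $\eta$, and let the facets of $\X_1$ be tightened by at least $\varepsilon$. Then Algorithm~\ref{alg} is well defined on $S$, and
\begin{equation}\label{eq:rdp}
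V_\infty(F(x,\mu(x)))\le V_\infty(x)-\alpha\,\ell(x,\mu(x))\qquad\forall\,x\in S .
\end{equation}
Consequently, $S$ is invariant, the constraints are satisfied, the origin is exponentially stable on $S$, and the closed-loop cost is at most $V_\infty/\alpha$.
\end{theorem}

Condition~\eqref{eq:inward} allows active state constraints. It holds automatically if $S\subset\inte\X$, because optimal successors of points in $S$ lie in $S$.

\begin{proof}
Suppose not. Then there are instances with $\eta_i\to0$ and $N_i\to\infty$, and states $\hat x_i\in S$ at which the algorithm is undefined or~\eqref{eq:rdp} fails. Since $S$ is compact, we may assume $\hat x_i\to\hat x\in S$.

\emph{Step 1: upper bound.} Let $x^i\in\X$ converge to $x\in S$, and let $(z_k)$ be a nominal optimal trajectory from $x$. It stays in $S$. By~\eqref{eq:inward}, there are $\bar u_k\in\inte\U$ with $F(x_k,\bar u_k)\in\inte\X$. Since $F$ is affine in $u$, the input $(1-t)u_k+t\bar u_k$ has the same two properties for $t\in(0,1]$.

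Letting $t\to0$ slowly with $i$, we obtain stage by stage inputs $u_k^i\to u_k$ that are feasible for the $i$-th surrogate and design. The first input can be taken from the finite set in Step~(3) of the algorithm. Once $x_k\in\cB_0$, continue optimally and use Lemma~\ref{lem:tail}(iii). This gives feasible trajectories from $x^i$ whose costs tend to $V_\infty(x)$.

With $f_i=F$, $N_i=\infty$, and the nominal design, this shows that $V_\infty|_\X$ is upper semicontinuous at points of $S$. With $x^i=\hat x_i$, it shows that the algorithm is well defined for large $i$. Moreover, whichever of its Steps~(2) and~(3) supplies $u^i=\mu(\hat x_i)$,
\begin{equation}\label{eq:up}
\limsup_{i}\ \big[\ell(\hat x_i,u^i)+\cV_{1,N_i}(f_i(\hat x_i,u^i))\big]\le V_\infty(\hat x).
\end{equation}

\emph{Step 2: lower bound.} We claim that $y^i\to y$ in $\X$ implies $\liminf_i\cV_{1,N_i}(y^i)\ge V_\infty(y)$. Fix $M$ and $\nu$, and define $b_k$ by~\eqref{eq:b} with $\ell$ and $Z$ in place of $\ell_k^\nu$ and $Z_k$, starting from $b_M=0$. By compactness, $b_0(y)\to V_M(y)$ as $\nu\to\infty$, and $V_M(y)\to V_\infty(y)$ as $M\to\infty$.

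Approximate each $b_k$, $k<M$, within $\delta$ on $\Omega$ by a function in $C_c^\infty(\R^n)$, and interpolate the latter. The coefficients are bounded in $i$. For large $i$, the residuals are at least $-3\delta$ on $Z$. The associated affine functionals are then at least $-4\delta$ on the convex sets, because the terms with $\Sigma$ and $e$ in~\eqref{eq:cell} are $O(\varrho_i^2)$. At the remaining stages, $v^\ell\ge0$ by Lemma~\ref{lem:cell}(i) applied to $r=\ell_k$. Telescoping as in~\eqref{eq:tele} gives
\[
\liminf_i\cV_{1,N_i}(y^i)\ge b_0(y)-(4M+1)\delta,
\]
and the claim follows.

\emph{Step 3: the case $\hat x\ne0$.} Pass to a subsequence with $u^i\to u$. By~\eqref{eq:up} and Step~2,
\[
\ell(\hat x,u)+V_\infty(F(\hat x,u))\le V_\infty(\hat x),
\]
so $F(\hat x,u)\in S$. The tightening of $\X_1$ ensures $F(\hat x_i,u^i)\in\X$. Upper semicontinuity at $F(\hat x,u)$, lower semicontinuity at $\hat x$, and $\ell(\hat x,u)>0$ now give~\eqref{eq:rdp} for large $i$. This is a contradiction.

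\emph{Step 4: the case $\hat x=0$.} By Theorem~\ref{thm:exact}, the lift is exact at $\hat x_i$ for large $i$. With $z^i=(\hat x_i,u^i)$, we thus have
\[
V^{f_i}_{0,N_i}(\hat x_i)=\ell_0(z^i)+V^{f_i}_{1,N_i}(f_i(z^i)).
\]
By Lemma~\ref{lem:tail}, both value functions converge to $V_\infty$ in $C^2(\cB_1)$ and vanish to first order at the origin. Also, $\|f_i(z)-F(z)\|\le C\varepsilon_i\|z\|$. Hence
\[
|V_\infty(F(z^i))+\ell(z^i)-V_\infty(\hat x_i)|\le o(1)\|z^i\|^2,
\]
which again gives~\eqref{eq:rdp} for large $i$.

Finally, $c\|x\|^2\le V_\infty(x)\le C\|x\|^2$ on $S$. So~\eqref{eq:rdp} implies exponential stability, and summing it bounds the cost.
\end{proof}

\section{Example}

\noindent We check the assumptions for the oscillator simulated in~\cite{BSSW25},
\[
x^+=x+\Delta t\binom{x_2}{\nu(1-x_1)^2x_2-x_1+u},\qquad\Delta t=0.05,\quad\nu=0.1,
\]
with $\X=[-2,2]^2$ and $\U=[-2,2]$. The linearization at the origin is controllable, so a linear feedback verifies Assumption~\ref{a:cc}. The input matrix is constant, and on $\X$
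\[
\det Dg_0=1+\Delta t\,\nu(1-x_1)^2+\Delta t^2\big(1+2\nu(1-x_1)x_2\big)\ge1-0.2\,\Delta t^2>0 .
\]
Theorem~\ref{thm:generic} thus applies to the unmodified quadratic cost, for all $Q,R\succ0$ and almost every tightening. It covers states whose optimal trajectories saturate the input or touch the boundary of the state constraints. Theorem~\ref{thm:stab} applies to every level set inside $\inte\X$. These statements concern sufficiently fine lifts with $s\ge3$; we make no claim about the particular kernel and grids used in~\cite{BSSW25}.

\section{Conclusions}

\noindent Invariance of the dictionary is not needed for an exact convex formulation of nonlinear MPC. For smooth, cost-controllable, control-affine plants with box constraints and almost every design, a finite kernel dictionary recovers the global minimizer for all horizons, outside a set of initial states of arbitrarily small measure. Under an inward-pointing condition, the resulting controller stabilizes the plant from an entire level set. Explicit bounds on the dictionary size and on the number of cells remain open.

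\end{document}
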